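\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{float}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\inner}[2]{\langle#1,#2\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\dom}{\mathrm{dom}\,}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\conv}{\mathrm{conv}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\title{Counting extreme supported Pareto values\\ in matroid and M-convex intersection}
\author{Claude}
\date{Autonomous unpublished manuscript}

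\begin{document}

\maketitle

\begin{abstract}
\noindent We bound the number of extreme supported Pareto values of a problem with $m$ objectives, of which two are M$^\natural$-convex and the others are separable convex. Suppose that the domains lie in $\{0,\dots,L\}^n$, that feasible points have at most $s$ nonzero components, and that unit exchanges produce at most $\sigma$ distinct cost vectors. We show that the number of such values is at most $\exp(\cO(\log s\,\sqrt{ms\log\sigma\log(nL)}))$. In particular, $m$ real linear objectives over the intersection of two arbitrary matroids of rank at most $r$ on $n$ elements have at most $n^{\cO(\sqrt{mr}\log r)}$ extreme supported values. For integer submodular flows with $N$ arcs, capacities at most $L$ and $m$ linear objectives, the number can be exponential in $N$ only if $m\log(2L)$ is at least $N$ up to a polylogarithmic factor, and this threshold is attained. For fixed $m$ and integer-valued objectives, the values can be enumerated within a time bound of the same form, times a polynomial.
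\end{abstract}

\section{Introduction}

The weighting method treats a multiobjective problem by minimizing positive combinations of its objectives. The objective vectors that are uniquely optimal for some combination are called extreme supported values. They form the smallest set that contains an optimum for every choice of weights. Their number therefore determines the cost of the method, even when each weighted problem is easy.

Fukuda, Iwata and Nakagawa~\cite{FIN25} brought discrete convex analysis into this subject. Extending a theorem of Gorski, Klamroth and Sudhoff~\cite{GKS23}, they considered one M$^\natural$-convex objective together with a binary linear one. They proved that all Pareto optimal values are supported and can be traced by unit transitions. For problems in which only supported solutions are wanted, they refer to the weighting method. Discrete convex analysis makes this method available for two M$^\natural$-convex objectives, since every weighted sum is then an M-convex intersection problem. This leads to the question of how many solutions the method has to produce.

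With a single exchange structure, polynomial bounds are known. They hold for a fixed number of linear objectives on one matroid~\cite{HR25,Onn03}, and for one M$^\natural$-convex set function with one linear objective~\cite{DEFK21}. Two exchange structures behave differently. They contain the shortest path problem, for which the worst case with two objectives and $\nu$ vertices is $\nu^{\Theta(\log\nu)}$~\cite{Car83,Gus80}. They also contain minimum cost flows, for which exponentially large capacities allow exponentially many values~\cite{Ruh88,Zad73}. For the $\nu\times\nu$ assignment problem with two objectives, the best published upper bound that we know is $2^{\cO(\nu)}$, due to Hrube\v{s} and Yehudayoff~\cite{HY21}. We know of no subexponential bound in the literature for the intersection of two general matroids.

In this paper, we prove a bound whose exponent grows with the square root of the solution size, up to logarithmic factors. The problem has two M$^\natural$-convex objectives with domains in $\{0,\dots,L\}^n$ and $m-2$ separable convex objectives. If feasible points have at most $s$ nonzero components and the transitions have at most $\sigma$ distinct cost vectors, then the number of extreme supported values is at most
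\[
  \exp\Bigl(\cO\Bigl(\log s\,\sqrt{ms\,\log\sigma\,\log(nL)}\Bigr)\Bigr).
\]
The bound does not involve the magnitudes of the costs, and the domains need not be representable in any sense.

For $m$ linear objectives on two matroids of rank at most $r$, we have $\sigma=\cO(n^2)$, and the bound becomes $n^{\cO(\sqrt{mr}\log r)}$. For integer submodular flows with $N$ arcs and linear objectives, it shows that $2^{\Omega(N)}$ values require $m\log(2L)$ to be at least $N$ up to a polylogarithmic factor. Networks of Zadeh's type show that $m\log L=\cO(N)$ is enough, so that capacities and additional objectives are interchangeable at this threshold. The theorem also gives a subexponential bound for any two laminar convex objectives on $\{0,1\}^n$. It does not do so for two completely arbitrary real-valued M$^\natural$-convex functions, where $\sigma$ may itself be exponential.

The proof assigns a short signature to each extreme supported value. Optimality of a point is equivalent to the absence of negative cycles in an auxiliary graph. We show that, after a few vertices are deleted, this absence can be certified by comparing the lengths of short closed walks. The signature records the deleted components of the point and the outcomes of all such comparisons. Three earlier ideas enter here. Counting optima through sign patterns of the weight vector is the approach of Onn and Rothblum~\cite{OR04}. The use of signs of small integer combinations goes back to Frank and Tardos~\cite{FT87}. The deleted vertices are found by ball growing~\cite{Awe85,LR99}, in the form used for graphs that undergo edge deletions~\cite{CHILP16}.

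The paper is organized as follows. Section~\ref{sec:preliminaries} collects the notation and the required facts. Section~\ref{sec:MM} proves the main theorem, gives the enumeration algorithm, and applies the bound to matroid intersection. Section~\ref{sec:flow} treats flows and the threshold for exponential growth. Section~\ref{sec:conclusion} lists the questions that remain.

\section{Preliminaries}
\label{sec:preliminaries}

Let $E$ be a set of $n\ge2$ elements. For $x\in\Z^E$ and $X\subseteq E$, we write $x(X):=\sum_{e\in X}x(e)$ and $\supp(x):=\{e\mid x(e)>0\}$. The unit vector of $e\in E$ is $\chi_e$. Following~\cite{FIN25}, we use a dummy element $z$ with $\chi_z=0$. We put
\[
  V:=E\cup\{z\}\qquad\mbox{and}\qquad x(z):=-x(E).
\]
Thus, for distinct $u,v\in V$, passing from $x$ to $x-\chi_u+\chi_v$ lowers $x(u)$ by one, raises $x(v)$ by one, and changes no other component in $V$. All constants hidden in $\cO(\cdot)$ are absolute.

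\subsection{Discrete convex functions}

A function $f\colon\Z^E\to\R\cup\{+\infty\}$ with nonempty effective domain $\dom f$ is \emph{M$^\natural$-convex} if, for all $x,y\in\dom f$ and $u\in V$ with $x(u)>y(u)$, there is $v\in V$ with $x(v)<y(v)$ such that
\begin{equation}\label{eq:exchange}
  f(x)+f(y)\ge f(x-\chi_u+\chi_v)+f(y+\chi_u-\chi_v).
\end{equation}
It is \emph{M-convex} if, in addition, $x(E)$ is constant on $\dom f$. A set is M$^\natural$-convex or M-convex if its indicator function is. A function is \emph{separable convex} if it is a sum of univariate convex functions of the components $x(e)$, $e\in E$. Positive scaling and the addition of a real-valued separable convex function preserve M$^\natural$-convexity; see~\cite[Chapter~6]{Mur03}. We write
\[
  f(x;u,v):=f(x-\chi_u+\chi_v)-f(x).
\]

We use Murota's intersection theorem and a standard consequence of~\eqref{eq:exchange}.

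\begin{theorem}[{\cite[Theorem~8.17]{Mur03}}]\label{theo:intersection}
Let $f$ and $g$ be M$^\natural$-convex. A point $x\in\dom f\cap\dom g$ minimizes $f+g$ if and only if there is $q\in\R^E$ such that $x$ minimizes both $f-\inner{q}{\cdot}$ and $g+\inner{q}{\cdot}$.
\end{theorem}

\begin{lemma}\label{lem:local}
Let $f$ be M$^\natural$-convex, $x,y\in\dom f$ and $q\in\R^V$. Assume that $f(x;u,v)\ge q(v)-q(u)$ whenever $x(u)>y(u)$ and $x(v)<y(v)$. Then
\[
  f(y)-f(x)\ge\sum_{v\in V}q(v)\bigl(y(v)-x(v)\bigr).
\]
\end{lemma}

\begin{proof}
We use induction on $\sum_{v\in V}|x(v)-y(v)|$. If $x\ne y$, choose $u\in V$ with $x(u)>y(u)$, take $v$ from~\eqref{eq:exchange}, and put $y':=y+\chi_u-\chi_v$. Then
\[
  f(y)\ge f(y')+f(x;u,v)\ge f(y')+q(v)-q(u).
\]
The point $y'$ is closer to $x$ and satisfies the assumption. The inequality for $y'$ now gives the inequality for $y$.
\end{proof}

\subsection{Multiobjective optimization}

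Let $\Y\subseteq\R^m$ be the finite set of objective vectors of a minimization problem. A \emph{weight} is a vector $\lambda\in\R^m$ with positive components. A vector $\zeta\in\Y$ is an \emph{extreme supported value} if some weight $\lambda$ satisfies
\[
  \inner{\lambda}{\zeta}<\inner{\lambda}{\zeta'}\qquad\mbox{for all }\zeta'\in\Y\setminus\{\zeta\}.
\]
These values are Pareto optimal, and they are the vertices of $\conv(\Y)+\R^m_+$.

We will group the weights by means of the following well-known estimate.

\begin{lemma}\label{lem:signs}
Let $\mathcal{T}\subseteq\R^m$ be finite. As $\lambda$ ranges over $\R^m$, at most $(|\mathcal{T}|+1)^m$ different sets $\{\tau\in\mathcal{T}\mid\inner{\lambda}{\tau}\ge0\}$ occur.
\end{lemma}

\begin{proof}
Select one $\lambda$ for each set. For sufficiently small $\varepsilon>0$, the selected points lie in different open cells of the arrangement of the hyperplanes $\inner{\cdot}{\tau}=-\varepsilon$ with $\tau\in\mathcal{T}\setminus\{0\}$. The number of cells is at most $\sum_{i=0}^m\binom{|\mathcal{T}|}{i}\le(|\mathcal{T}|+1)^m$.
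\end{proof}

\section{\texorpdfstring{Multiobjective optimization with two M$^\natural$-convex functions}{Multiobjective optimization with two M-natural-convex functions}}
\label{sec:MM}

Let $m\ge2$ and $L\ge1$ be integers. The problem of this section is
\begin{align}
  \min\quad & \bigl(f(x),\,g(x),\,\varphi_3(x),\dots,\varphi_m(x)\bigr)\label{prob:MM}\tag{MM}\\
  \mbox{s.t.}\quad & x\in\Q:=\dom f\cap\dom g.\nonumber
\end{align}
Here $f$ and $g$ are M$^\natural$-convex with domains in $\{0,\dots,L\}^E$, the set $\Q$ is nonempty, and each $\varphi_i$ is real-valued and separable convex on this box. For a weight $\lambda$, the weighted sum of the objectives is $f_\lambda+g_\lambda$, where
\[
  f_\lambda:=\lambda_1f+\sum_{i=3}^m\lambda_i\varphi_i
  \qquad\mbox{and}\qquad g_\lambda:=\lambda_2g
\]
are M$^\natural$-convex. We label the usual auxiliary graph with vectors, so that the same graph serves all weights.

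\begin{definition}\label{def:graph}
For $x\in\Q$, the directed graph $D_x$ on $V$ has the following arcs $a$ and \emph{transition vectors} $c(a)\in\R^m$, for all distinct $u,v\in V$.
\begin{itemize}
\item[(i)] If $x-\chi_u+\chi_v\in\dom f$, there is an arc $a$ from $u$ to $v$ with
\[
  c(a):=\bigl(f(x;u,v),\,0,\,\varphi_3(x;u,v),\dots,\varphi_m(x;u,v)\bigr).
\]
\item[(ii)] If $x-\chi_u+\chi_v\in\dom g$, there is an arc $a$ from $v$ to $u$ with
\[
  c(a):=\bigl(0,\,g(x;u,v),\,0,\dots,0\bigr).
\]
\end{itemize}
The \emph{$\lambda$-length} of an arc $a$ is $\inner{\lambda}{c(a)}$.
\end{definition}

Let $\mathcal{C}$ be the set of all transition vectors that occur for some $x\in\Q$. We fix integers $s,\sigma\ge2$ such that
\begin{equation}\label{eq:parameters}
  |\supp(x)|\le s\quad\mbox{for all }x\in\Q,\qquad\mbox{and}\qquad|\mathcal{C}|\le\sigma.
\end{equation}
The domains contain only nonnegative vectors, so the element $u$ in Definition~\ref{def:graph} always belongs to $\supp(x)\cup\{z\}$. This set is therefore a vertex cover of $D_x$ with at most $s+1$ elements.

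\begin{lemma}\label{lem:criterion}
Let $x\in\Q$ and let $\lambda$ be a weight.
\begin{itemize}
\item[(i)] If $x$ minimizes $f_\lambda+g_\lambda$, then there is $q\in\R^V$ such that
\begin{equation}\label{eq:reduced}
  \rho(a):=\inner{\lambda}{c(a)}+q(\mathrm{tail}(a))-q(\mathrm{head}(a))\ge0
\end{equation}
for every arc $a$ of $D_x$.
\item[(ii)] Let $K\subseteq V$. If $D_x-K$ has no directed cycle of negative $\lambda$-length, then $x$ minimizes $f_\lambda+g_\lambda$ among the points of $\Q$ that agree with $x$ on $K$.
\end{itemize}
\end{lemma}

\begin{proof}
Condition~\eqref{eq:reduced} says that $f_\lambda(x;u,v)\ge q(v)-q(u)$ and $g_\lambda(x;u,v)\ge q(u)-q(v)$ for all $u\neq v$. Hence (i) follows from Theorem~\ref{theo:intersection}, with $q(z):=0$.

In (ii), shortest path distances give a vector $q$ satisfying~\eqref{eq:reduced} on $D_x-K$. Extend it arbitrarily to $K$, and let $y\in\Q$ agree with $x$ on $K$. Lemma~\ref{lem:local} applies to $f_\lambda$ with $q$ and to $g_\lambda$ with $-q$. The sum of the two resulting inequalities is the assertion.
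\end{proof}

The reduced lengths $\rho(a)$ may have many different orders of magnitude. The next lemma provides one small set of vertices that works for all of them. Its proof is the standard ball-growing argument; compare~\cite{CHILP16,LR99}. For a parameter $\eta\in(0,1]$, put
\begin{equation}\label{eq:kh}
  k:=\eta(s+1)\log_2(s+1),\qquad
  j:=\left\lceil\frac{\log_2(s+1)}{\eta}\right\rceil,\qquad
  h:=4j+2.
\end{equation}

\begin{lemma}\label{lem:balls}
Let $H_1\supseteq H_2\supseteq\cdots\supseteq H_l$ be undirected graphs on $V$, and let $S$ be a vertex cover of $H_1$ with $|S|\le s+1$. There is $K\subseteq S$ with $|K|\le k$ such that, for every $i$, any two vertices in the same component of $H_i-K$ are joined in $H_i$ by a path with at most $h$ edges.
\end{lemma}

\begin{proof}
Start with $K=\varnothing$ and treat $i=1,\dots,l$ in this order. At stage $i$, distances refer to the current graph $H_i-K$. As long as some component $X$ contains two vertices $u,u'$ at distance greater than $h$, we perform the following step.

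The balls of radius $2j+1$ around $u$ and $u'$ are disjoint. We may thus assume that the ball around $u$ contains at most half of $S\cap X$. Let $b_r$ be the number of vertices of $S$ within distance $r$ of $u$. Since $u$ has a neighbor and $S$ is a vertex cover, $b_1\ge1$. Moreover, $(1+\eta)^j\ge2^{\eta j}\ge s+1$. Consequently, some $r\in\{1,3,\dots,2j-1\}$ satisfies
\[
  b_{r+2}\le(1+\eta)b_r.
\]
Add to $K$ the vertices of $S$ at distance $r+1$ or $r+2$ from $u$. There is at least one such vertex, since a shortest path from $u$ to $u'$ has an edge between these two layers. Hence the process terminates.

The step adds at most $\eta b_r$ vertices. We pay for them by charging $\eta$ to each of the $b_r$ vertices of $S$ within distance $r$ of $u$. Since $S$ is a vertex cover, the step removes every edge between the two layers. Each charged vertex then lies in a component with at most $b_r\le|S\cap X|/2$ vertices of $S$. Components never grow during the process, so a vertex is charged at most $\log_2(s+1)$ times. This gives $|K|\le k$.

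At the end of stage $i$, all components of $H_i-K$ have diameter at most $h$. Later additions to $K$ only subdivide these components, and the short paths remain paths of $H_i$.
\end{proof}

We next define a set of comparisons that does not depend on the point $x$. Let $\mathcal{W}$ consist of all sums of at most $2h+1$ vectors from $\mathcal{C}\cup(-\mathcal{C})$, with repetitions allowed and including the empty sum. Put
\[
  M:=2(s+1)(2h+1),\qquad
  \mathcal{T}:=\{Mw-\kappa w'\mid w,w'\in\mathcal{W},\ \kappa\in\Z,\ |\kappa|\le M\}.
\]
Note that
\begin{equation}\label{eq:tests}
  |\mathcal{T}|\le(2M+1)(2\sigma+1)^{4h+2}.
\end{equation}

\begin{definition}
Two weights $\lambda$ and $\lambda'$ are \emph{equivalent} if, for every $\tau\in\mathcal{T}$, we have $\inner{\lambda}{\tau}\ge0$ exactly when $\inner{\lambda'}{\tau}\ge0$.
\end{definition}

Equivalent weights may have different optimal points, because a long cycle can change its sign. The following proposition, which is the main step, shows that a few vertices meet all cycles that become negative.

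\begin{proposition}\label{prop:stable}
Let $\lambda$ be a weight, and let $x\in\Q$ minimize $f_\lambda+g_\lambda$. There is $K\subseteq\supp(x)\cup\{z\}$ with $|K|\le k$ such that, for every weight $\lambda'$ equivalent to $\lambda$, the point $x$ minimizes $f_{\lambda'}+g_{\lambda'}$ among the points of $\Q$ that agree with $x$ on $K$.
\end{proposition}

\begin{proof}
Take the reduced lengths $\rho$ from Lemma~\ref{lem:criterion}(i). For $t\ge0$, let $H(t)$ be the undirected graph on $V$ formed by the arcs $a$ of $D_x$ with $\rho(a)\le t$. These graphs form a finite chain. Let $K$ be given by Lemma~\ref{lem:balls} for this chain and $S:=\supp(x)\cup\{z\}$.

Let $\lambda'$ be equivalent to $\lambda$, and let $C$ be a simple directed cycle of $D_x-K$. Denote its vertices by $v_0,v_1,\dots,v_p=v_0$ and its arcs by $a_1,\dots,a_p$, and put $c(C):=\sum_ic(a_i)$. By Lemma~\ref{lem:criterion}(ii), it suffices to prove that $\inner{\lambda'}{c(C)}\ge0$. Since $S$ is a vertex cover, $p\le2(s+1)$. With $t:=\max_i\rho(a_i)$, we also have
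\begin{equation}\label{eq:lower}
  \inner{\lambda}{c(C)}=\sum_{i=1}^p\rho(a_i)\ge t.
\end{equation}

The cycle lies in one component of $H(t)-K$. Hence there are paths $P_i$ in $H(t)$ from $v_0$ to $v_i$ with at most $h$ edges, where $P_0$ and $P_p$ are empty. Consider the closed walk that follows $P_{i-1}$, then $a_i$, and then $P_i$ in reverse. Let $w_i$ be the sum of its transition vectors, with a minus sign for each arc traversed against its direction. Then $w_i\in\mathcal{W}$. The paths cancel when these walks are added, and the potential $q$ cancels along each closed walk. Therefore,
\begin{equation}\label{eq:walks}
  c(C)=\sum_{i=1}^pw_i\qquad\mbox{and}\qquad
  \mu:=\max_i|\inner{\lambda}{w_i}|\le(2h+1)t.
\end{equation}

If $\mu=0$, then equivalence applied to $Mw_i\in\mathcal{T}$ gives $\inner{\lambda'}{w_i}\ge0$ for all $i$, and we are done.

Assume now that $\mu>0$. Choose $w^*\in\{\pm w_1,\dots,\pm w_p\}$ with $\inner{\lambda}{w^*}=\mu$, and put
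\[
  \kappa_i:=\left\lfloor\frac{M\inner{\lambda}{w_i}}{\mu}\right\rfloor\in\{-M,\dots,M\}.
\]
The vectors $Mw^*$ and $Mw_i-\kappa_iw^*$ belong to $\mathcal{T}$ and have nonnegative inner products with $\lambda$. The same is then true for $\lambda'$. By~\eqref{eq:lower} and~\eqref{eq:walks},
\[
  \sum_{i=1}^p\kappa_i\ge\frac{M\inner{\lambda}{c(C)}}{\mu}-p\ge\frac{M}{2h+1}-2(s+1)=0.
\]
It follows that
\[
  M\inner{\lambda'}{c(C)}
  =\sum_{i=1}^p\inner{\lambda'}{Mw_i-\kappa_iw^*}
  +\Bigl(\sum_{i=1}^p\kappa_i\Bigr)\inner{\lambda'}{w^*}\ge0.\qedhere
\]
\end{proof}

It remains to balance the cost of recording $K$ against the number of equivalence classes.

\begin{theorem}\label{theo:main}
Let $s,\sigma\ge2$ satisfy~\eqref{eq:parameters}. The number $T$ of extreme supported values of~\eqref{prob:MM} satisfies
\[
  \log T=\cO\Bigl(\log s\,\sqrt{ms\,\log\sigma\,\log(nL)}\Bigr).
\]
\end{theorem}

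\begin{proof}
Fix $\eta\in(0,1]$. For each extreme supported value $\zeta$, choose a point $x$ attaining it, a weight $\lambda$ for which $\zeta$ is the unique optimal vector, and a set $K$ from Proposition~\ref{prop:stable}. The \emph{signature} of $\zeta$ consists of the equivalence class of $\lambda$ and the set $\{(v,x(v))\mid v\in K\}$.

Suppose that $\zeta'$, with point $x'$ and weight $\lambda'$, has the same signature. Then $x'$ agrees with $x$ on $K$, and Proposition~\ref{prop:stable} yields $\inner{\lambda'}{\zeta}\le\inner{\lambda'}{\zeta'}$. The choice of $\lambda'$ forces $\zeta=\zeta'$. Hence $T$ is at most the number of signatures.

There are at most $nL$ possible pairs $(v,x(v))$ with $v\in\supp(x)$, and at most $nL+1$ with $v=z$. By Lemma~\ref{lem:signs} and~\eqref{eq:tests},
\[
  T\le(2nL+2)^k\,\bigl((2M+1)(2\sigma+1)^{4h+2}+1\bigr)^m.
\]
From~\eqref{eq:kh}, we have $h=\cO(\eta^{-1}\log s)$ and $\log(2M+1)=\cO(h)$. Thus,
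\[
  \log T=\cO\bigl(\log s\,\bigl(\eta s\log(nL)+\eta^{-1}m\log\sigma\bigr)\bigr).
\]
If $m\log\sigma\le s\log(nL)$, the choice $\eta:=\sqrt{m\log\sigma/(s\log(nL))}$ proves the theorem. Otherwise, the trivial estimate $T\le|\Q|\le(nL+1)^s$ already gives the claimed bound.
\end{proof}

For example, let $f$ and $g$ be any M$^\natural$-convex functions on the box whose finite values are integers in $[-U,U]$, where $U\ge1$, and let the $\varphi_i$ be linear with arbitrary real coefficients. Then $|\mathcal{C}|\le(4U+1)((n+1)^2+1)$, so Theorem~\ref{theo:main} holds with $\log(nU)$ in place of $\log\sigma$.

We now turn to enumeration, for which the usual convex hull scheme suffices; see B\"okler and Mutzel~\cite{BM15}. Assume that $m$ is fixed, that all finite objective values are integers in $[-U,U]$, and that evaluation oracles and a feasible point are given. Put $\Gamma:=2U+1$. For $\alpha\in\Z^m_+$, let $\zeta(\alpha)$ be the optimal objective vector for the weight
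\[
  \Gamma^m\alpha+(\Gamma^{m-1},\dots,\Gamma,1).
\]
This vector is the unique lexicographic minimizer of $(\inner{\alpha}{\zeta},\zeta_1,\dots,\zeta_m)$, and hence is an extreme supported value. It can be found in polynomial time by M-convex intersection~\cite{IMM05}.

\begin{algorithm}[H]
\caption{MM algorithm}
\label{alg:MM}
\begin{algorithmic}[1]
\REQUIRE An instance of~\eqref{prob:MM} with integer-valued objectives.
\ENSURE The set $\Y^*$ of extreme supported values.
\STATE $\Y^*\leftarrow\{\zeta(0)\}$
\WHILE{$\conv(\Y^*)+\R^m_+$ has a facet inequality $\inner{\alpha}{\cdot}\ge\beta$, with $\alpha\in\Z^m_+$, that $\zeta(\alpha)$ violates}
\STATE $\Y^*\leftarrow\Y^*\cup\{\zeta(\alpha)\}$
\ENDWHILE
\RETURN $\Y^*$
\end{algorithmic}
\end{algorithm}

Every iteration adds a new extreme supported value. On termination, all objective vectors lie in $\conv(\Y^*)+\R^m_+$, so none is missing. Each iteration examines at most $(T+m)^m$ candidate facets, whose normals have polynomial encoding length. For fixed $m$, the running time is therefore $\exp(C_m\log s\,\sqrt{s\log\sigma\log(nL)})$ times a polynomial in $n$, $\log L$ and $\log U$, where $C_m$ depends only on $m$.

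Every objective vector is componentwise at least some convex combination of extreme supported values. Hence the output also contains a minimizer of every nondecreasing quasiconcave function of the objectives.

\subsection*{Application to matroid intersection}

Let $\Q_1,\Q_2\subseteq\{0,1\}^E$ be M$^\natural$-convex sets, that is, generalized matroids. The independent sets and the bases of a matroid are examples. Given $m\ge2$ linear objectives, let $f$ be the first one restricted to $\Q_1$, and let $g$ be the second one restricted to $\Q_2$. A transition vector is determined by the pair $(u,v)$ and by its case in Definition~\ref{def:graph}. Thus $|\mathcal{C}|\le2(n+1)^2$, and Theorem~\ref{theo:main} gives the following.

\begin{corollary}\label{cor:matroid}
If the common members of two generalized matroids on $n$ elements have size at most $r$, where $r\ge2$, then any $m\ge2$ real linear objectives have at most $n^{\cO(\sqrt{mr}\log r)}$ extreme supported values over them.
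\end{corollary}

This covers the two models of~\cite{FIN25}, with arbitrary real costs in every objective. Branchings whose roots lie in a given set are the forests that satisfy lower and upper bounds on the indegrees. Bipartite matchings that cover one side are described by degree bounds on the two sides. In both cases, root or vertex costs are affine functions of the chosen arcs. On simple graphs with $\nu$ vertices, both problems therefore have at most $\exp(\cO(\sqrt{m\nu}\log^2\nu))$ extreme supported values.

There is also a polyhedral reading. Each vertex of a polygon is the unique minimizer of a linear form with two nonzero coefficients. Applying Corollary~\ref{cor:matroid} to the four choices of signs, we see that every planar projection of a matroid intersection polytope of rank at most $r$ has at most $n^{\cO(\sqrt r\log r)}$ vertices.

\section{Multiobjective optimization with submodular flows}
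\label{sec:flow}

M-convex functions often arise as optimal values of flow problems. Their transition costs are then lengths of paths, and there can be exponentially many of them. Theorem~\ref{theo:main} remains useful if it is applied to the flow variables.

Let $(W,A)$ be a directed graph with $N\ge2$ arcs and integer capacities $0\le b(a)\le L$, and let $\mathcal{B}\subseteq\Z^W$ be an M-convex set. For $\xi\in\Z^A$, let $\partial\xi(v)$ be the outflow minus the inflow at $v$. We consider a feasible problem
\begin{align}
  \min\quad & \bigl(\psi_1(\xi),\dots,\psi_m(\xi)\bigr)\label{prob:MSF}\tag{MSF}\\
  \mbox{s.t.}\quad & \partial\xi\in\mathcal{B},\quad 0\le\xi\le b,\quad\xi\in\Z^A,\nonumber
\end{align}
where $m\ge2$ and each $\psi_i$ is real-valued and separable convex on $\{0,\dots,L\}^A$. Ordinary flows correspond to a set $\mathcal{B}$ with one element.

\begin{theorem}\label{theo:flow}
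The number $T$ of extreme supported values of~\eqref{prob:MSF} satisfies
\[
  \log T=\cO\bigl(\sqrt{mN}\,\log N\,\log(NL)\bigr).
\]
If all objectives are linear, then
\[
  \log T=\cO\bigl(\sqrt{mN\log(NL)}\,\log^{3/2}N\bigr).
\]
\end{theorem}

\begin{proof}
For each arc $a$, introduce an element $a^+$ attached to its tail and an element $a^-$ attached to its head. Let $E$ consist of these $2N$ elements. For $x\in\{0,\dots,L\}^E$, define $\pi(x)\in\Z^W$ by
\[
  \pi(x)(v):=\sum_{a:\,\mathrm{tail}(a)=v}x(a^+)+\sum_{a:\,\mathrm{head}(a)=v}\bigl(x(a^-)-L\bigr).
\]
Let $\Q_1$ be the set of points of this box with $x(a^+)+x(a^-)=L$ and $x(a^+)\le b(a)$ for all $a$. Let $\Q_2$ be the set of points of the box with $\pi(x)\in\mathcal{B}$. The relation $\xi(a)=x(a^+)$ identifies $\Q_1\cap\Q_2$ with the feasible flows.

The set $\Q_1$ is M-convex, by exchanges within the pairs $\{a^+,a^-\}$. For $\Q_2$, take $x,y\in\Q_2$ and an element $e$ with $x(e)>y(e)$, attached to a vertex $v$. If some $e'$ attached to $v$ has $x(e')<y(e')$, then exchanging $e$ and $e'$ preserves $\pi(x)$ and $\pi(y)$. Otherwise $\pi(x)(v)>\pi(y)(v)$, and the exchange axiom of $\mathcal{B}$ supplies a vertex $v'$ with $\pi(x)(v')<\pi(y)(v')$. Some $e'$ attached to $v'$ satisfies $x(e')<y(e')$, and this element is a valid exchange partner. Since $x(E)$ is constant on $\Q_2$, this set is M-convex as well.

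Let $f$ be $\psi_1$ restricted to $\Q_1$, let $g$ be $\psi_2$ restricted to $\Q_2$, and put $\varphi_i:=\psi_i$ for $i\ge3$. A transition vector is determined by its case in Definition~\ref{def:graph} and by $u,v,x(u),x(v)$, where $u,v\in E$. Hence $|\mathcal{C}|=\cO(N^2L^2)$. For linear objectives, $x(u)$ and $x(v)$ are irrelevant, so $|\mathcal{C}|=\cO(N^2)$. Both bounds follow from Theorem~\ref{theo:main} with $s=n=2N$.
\end{proof}

For linear objectives, $T=2^{\Omega(N)}$ thus requires $m\log(NL)=\Omega(N/\log^3N)$. This condition is sharp up to the logarithms of $N$, however the product is divided between its two factors. To see this, we take copies of the sparse version of Zadeh's network given by Disser and Skutella~\cite{DS19}.

\begin{proposition}\label{prop:lower}
For all integers $m\ge2$ and $l\ge1$, there is an ordinary flow problem with $m$ linear objectives, $N=(m-1)(4l+2)$ arcs and capacities at most $2^l$ that has at least $2^{N/6}$ extreme supported values.
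\end{proposition}

\begin{proof}
Let $G_0$ be one arc $(s_0,t_0)$ of capacity one and cost zero. Obtain $G_i$ from $G_{i-1}$ by adding the arcs $(s_i,s_{i-1})$ and $(t_{i-1},t_i)$ of cost zero, and the arcs $(s_i,t_{i-1})$ and $(s_{i-1},t_i)$ of cost $(2^i-1)/2$. All four have capacity $2^{i-1}$.

We claim that sending $p$ units from $s_i$ to $t_i$ has minimum cost $p(p-1)/2$, for every integer $0\le p\le2^i$. This is clear for $i=0$. If $p'$ units pass through $G_{i-1}$, then $p'\le\min\{p,2^i-p\}$, and by induction the least cost is
\[
  \frac{p'(p'-1)}{2}+\frac{(p-p')(2^i-1)}{2}.
\]
This expression decreases in $p'$ on the allowed range. The value $p'=\min\{p,2^i-p\}$ is feasible, with $(p-p')/2$ units on each of the two new arcs of positive cost. Substituting it gives $p(p-1)/2$.

Take $m-1$ disjoint copies of $G_l$, close each by an arc $(t_l,s_l)$ of capacity $2^l$ and cost zero, and consider circulations. The objectives are the total cost and the negatives of the flows on the closing arcs. For $p^*\in\{1,\dots,2^l\}^{m-1}$, use the weight $(1,p^*_1-\frac12,\dots,p^*_{m-1}-\frac12)$. If the closing arcs carry $p$, the least weighted cost is $\frac12\sum_i(p_i-p_i^*)^2$ plus a constant. Each $p^*$ therefore gives its own extreme supported value. Finally, $l(m-1)\ge N/6$.
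\end{proof}

\subsection*{Application to two laminar convex functions}

For $i=1,2$, let $\mathcal{L}_i$ be a laminar family on $E$, and consider the M$^\natural$-convex function
\[
  f_i(x):=\sum_{X\in\mathcal{L}_i}\gamma_{i,X}(x(X)),\qquad x\in\{0,\dots,L\}^E,
\]
where the $\gamma_{i,X}$ are arbitrary real-valued convex functions. The two families need not be related. By adding zero terms, we may assume that both contain $E$ and all singletons.

Represent $\mathcal{L}_1$ by a tree directed away from a new root and $\mathcal{L}_2$ by a tree directed toward the same root, with one arc for each nonempty member. Identify the leaves that correspond to the same element. Give capacity $L$ to the arcs of singletons and capacity $nL$ to the others. The integer circulations correspond to the points $x$ of the box, with flow $x(X)$ on the arc of $X$.

This network has at most $4n$ arcs. By Theorem~\ref{theo:flow}, the objectives $f_1$, $f_2$ and any $m-2$ further separable convex functions have at most $\exp(\cO(\sqrt{mn}\log n\log(nL)))$ extreme supported values.

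\section{Conclusions}
\label{sec:conclusion}

We bounded the number of extreme supported values for two M$^\natural$-convex objectives and additional separable convex ones, in terms of the support size, the range of the variables, and the number of transition vectors. For a fixed number of linear objectives, the bound is subexponential for every matroid intersection problem. For submodular flows with linear objectives, it locates the onset of exponential growth up to polylogarithmic factors. No analogous bound holds on the L$^\natural$-convex side, since a cut function with two linear objectives can already have exponentially many optimal sets~\cite{ALM22}.

Two questions are left open. First, we have not removed the dependence on $\sigma$, so the case of two arbitrary real-valued M$^\natural$-convex set functions is not settled. Second, we do not know whether the square root in the exponent is necessary when $m$ and $L$ are fixed. Proposition~\ref{prop:lower} shows sharpness only when $m\log L$ is comparable to the size of the network.

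\begin{thebibliography}{99}

\bibitem{ALM22} M.~Allman, V.~Lo, and S.~T. McCormick. Complexity of source-sink monotone 2-parameter min cut. \emph{Operations Research Letters}, 50, 2022.

\bibitem{Awe85} B.~Awerbuch. Complexity of network synchronization. \emph{Journal of the ACM}, 32, 1985.

\bibitem{BM15} F.~B\"okler and P.~Mutzel. Output-sensitive algorithms for enumerating the extreme nondominated points of multiobjective combinatorial optimization problems. In \emph{Proceedings of ESA}, 2015.

\bibitem{Car83} P.~J. Carstensen. \emph{The Complexity of Some Problems in Parametric Linear and Combinatorial Programming}. PhD thesis, University of Michigan, 1983.

\bibitem{CHILP16} S.~Chechik, T.~D. Hansen, G.~F. Italiano, J.~{\L}\c{a}cki, and N.~Parotsidis. Decremental single-source reachability and strongly connected components in $\widetilde O(m\sqrt n)$ total update time. In \emph{Proceedings of FOCS}, 2016.

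\bibitem{DS19} Y.~Disser and M.~Skutella. The simplex algorithm is NP-mighty. \emph{ACM Transactions on Algorithms}, 15, 2019.

\bibitem{DEFK21} P.~D\"utting, T.~Ezra, M.~Feldman, and T.~Kesselheim. Combinatorial contracts. In \emph{Proceedings of FOCS}, 2021. arXiv:2109.14260.

\bibitem{FT87} A.~Frank and \'E.~Tardos. An application of simultaneous Diophantine approximation in combinatorial optimization. \emph{Combinatorica}, 7, 1987.

\bibitem{FIN25} E.~H. Fukuda, S.~Iwata, and I.~Nakagawa. Biobjective optimization with M-convex functions. arXiv:2507.23423, 2025.

\bibitem{GKS23} J.~Gorski, K.~Klamroth, and J.~Sudhoff. Biobjective optimization problems on matroids with binary costs. \emph{Optimization}, 72, 2023.

\bibitem{Gus80} D.~Gusfield. \emph{Sensitivity Analysis for Combinatorial Optimization}. PhD thesis, University of California, Berkeley, 1980.

\bibitem{HR25} N.~Hausbrandt and S.~Ruzika. Multi-parametric matroids -- Applications to interdiction and weight set decomposition. arXiv:2503.08178, 2025.

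\bibitem{HY21} P.~Hrube\v{s} and A.~Yehudayoff. Shadows of Newton polytopes. In \emph{Proceedings of the Computational Complexity Conference}, 2021.

\bibitem{IMM05} S.~Iwata, S.~Moriguchi, and K.~Murota. A capacity scaling algorithm for M-convex submodular flow. \emph{Mathematical Programming}, 103, 2005.

\bibitem{LR99} T.~Leighton and S.~Rao. Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms. \emph{Journal of the ACM}, 46, 1999.

\bibitem{Mur03} K.~Murota. \emph{Discrete Convex Analysis}. SIAM, 2003.

\bibitem{Onn03} S.~Onn. Convex matroid optimization. \emph{SIAM Journal on Discrete Mathematics}, 17, 2003.

\bibitem{OR04} S.~Onn and U.~G. Rothblum. Convex combinatorial optimization. \emph{Discrete \& Computational Geometry}, 32, 2004.

\bibitem{Ruh88} G.~Ruhe. Complexity results for multicriterial and parametric network flows using a pathological graph of Zadeh. \emph{Zeitschrift f\"ur Operations Research}, 32, 1988.

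\bibitem{Zad73} N.~Zadeh. A bad network problem for the simplex method and other minimum cost flow algorithms. \emph{Mathematical Programming}, 5, 1973.

\end{thebibliography}

\end{document}
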